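# Limits of Coordinatewise Preconditioning in a Generic Eigenbasis: Same-Instance Separations between Muon and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon converges at a condition-number-free rate on two model problems, in-context linear regression and matrix factorization. The accompanying lower bounds for Adam use sparse instances. They also need either a different initialization or a stabilizer large enough to switch off Adam's adaptivity. We prove lower bounds on typical instances: the eigenbasis is Haar distributed, the spectrum fills an interval, and the dimension tends to infinity with the condition number $\kappa$ and accuracy $\varepsilon$ fixed.

On infinite-prompt in-context regression from zero initialization, exact-polar Muon needs $O(\log(1/\varepsilon))$ iterations. We show that full-batch Adam with fixed $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ needs $\Omega(\kappa^{1/4}\log(1/\varepsilon))$. This holds for every stabilizer, including zero, and every learning-rate sequence, even one tuned to the instance. The same bound holds for all odd coordinatewise rules with a dimension-independent Lipschitz constant. For that class it is sharp, although the exponent for gradient-span methods is $1/2$.

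For locally initialized matrix factorization, we prove an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for Adam runs that stay near the solution, again with any stabilizer. The proofs rest on a high-dimensional limit in which a coordinatewise method becomes a Krylov method with one additional starting direction, plus noise.

## 1 Introduction

Muon (Jordan et al., 2024) normalizes the singular values of a matrix update, whereas Adam (Kingma & Ba, 2015) normalizes its entries. A common explanation of Muon's success is that only the first operation can correct ill-conditioning unrelated to the coordinate axes. To justify this explanation, one needs an upper bound for Muon and a lower bound for Adam on the same problem from the same starting point. The problem should also be typical, and Adam should be allowed to use its second moments.

### 1.1 Coordinatewise methods and prior theory

Let $f$ be a function of a matrix, and write $H_t=\nabla f(X_t)$. Exact-polar Muon with momentum $\mu\in[0,1)$ is

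$$B_t=H_t+\mu B_{t-1},\qquad X_{t+1}=X_t-\eta_t\,\mathsf{msign}(B_t),\qquad B_{-1}=0,$$

where $\mathsf{msign}$ replaces each nonzero singular value by one. Full-batch Adam is

$$X_{t+1}=X_t-\gamma_t\frac{\widehat M_t}{\sqrt{\widehat V_t}+\epsilon_{\rm A}},\qquad
\widehat M_t=\frac{\sum_{s\le t}\beta_1^{t-s}H_s}{\sum_{s\le t}\beta_1^{t-s}},\qquad
\widehat V_t=\frac{\sum_{s\le t}\beta_2^{t-s}H_s\odot H_s}{\sum_{s\le t}\beta_2^{t-s}}, \tag{1}$$

with entrywise operations and $0/0=0$. Throughout, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ are fixed. An *Adam run* is a trajectory of (1) with any stabilizer $\epsilon_{\rm A}\ge0$ and any real learning rates $\gamma_t$. Both may be chosen with full knowledge of the instance.

Our starting point is Anonymous (2026). That paper proves condition-number-free rates for Muon on matrix factorization and on in-context learning (ICL). It also introduces the *coordinatewise history class*, in which

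$$(X_t-X_0)_{ij}=\Phi_t\big((H_0)_{ij},\dots,(H_{t-1})_{ij}\big),\qquad \Phi_t(0)=0, \tag{2}$$

with one map $\Phi_t$ shared by all entries.

Its lower bounds track how nonzero entries spread through a sparse matrix. Those for the whole class start from initializations other than the ones in its Muon theorems. Its matched comparison, Proposition 6, applies when the stabilizer dominates the second moments, so that Adam reduces to a linear momentum method. The paper leaves the opposite regime open.

### 1.2 This paper: lower bounds in a generic basis

We study the same two problems in a uniformly random eigenbasis, as the dimension grows with $\kappa$ and $\varepsilon$ fixed. The gradients are then dense, so there is no sparsity pattern to track.

- *In-context learning.* From zero initialization, every Adam run needs $\Omega(\kappa^{1/4}\log(1/\varepsilon))$ iterations (Theorem 1). The instance, initialization and error metric are those for which Muon needs $O(\log(1/\varepsilon))$.
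- *The optimal coordinatewise rate.* On the same problem, we find the exact limiting error of the best odd Lipschitz rule (2) after any fixed number of steps (Theorem 2). The resulting complexity is $\Theta(\kappa^{1/4}\log(1/\varepsilon))$. Coordinatewise nonlinearity therefore halves the exponent of gradient-span methods, but cannot reduce it further within this class.
- *Matrix factorization.* From a common local initialization, Muon needs $O(\log(\kappa/\varepsilon))$ iterations. Every Adam run that stays near the solution needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ (Theorem 3). This includes the second-moment-dominated regime and $\epsilon_{\rm A}=0$.

| problem | algorithm | iterations | paper |
|---|---|---|---|
| ICL, zero start | Muon | $O(\log\frac1\varepsilon)$ | Anonymous (2026) |
| | every Adam run | $\Omega(\kappa^{1/4}\log\frac1\varepsilon)$ | this work (Theorem 1) |
| | best odd Lipschitz rule | $\Theta(\kappa^{1/4}\log\frac1\varepsilon)$ | this work (Theorem 2) |
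| | best gradient-span method, $\varepsilon\le1/\kappa$ | $\Theta(\kappa^{1/2}\log\frac1\varepsilon)$ | classical |
| factorization, local start | Muon | $O(\log\frac\kappa\varepsilon)$ | Anonymous (2026) |
| | every Adam run that stays local | $\Omega(\kappa^{1/2}\log\frac1\varepsilon)$ | this work (Theorem 3) |

*Table 1: Iterations needed for relative operator error $\varepsilon$ in the random-basis model of Section 2, as $d\to\infty$. Muon's constants depend on $\mu$.*

Appendix A discusses further related work.

### 1.3 Notation

We write $\|X\|$ for the operator norm. For $d\times d$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/d$ and $|X|=\langle X,X\rangle^{1/2}$. Functions of symmetric matrices act on eigenvalues unless stated otherwise. The letters $c,C,\varepsilon_0$ denote positive universal constants, which may change from line to line. "With high probability" means with probability tending to one as $d\to\infty$.

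## 2 Main results: two case studies

**Random-basis model.** Fix $K>1$ and a probability measure $\nu$ with support $[1,K]$. Let $1=s_1\le\dots\le s_d=K$ be deterministic numbers whose empirical law converges to $\nu$. Set

$$S=O\,\mathsf{diag}\{s_1,\dots,s_d\}\,O^\top,\qquad O\text{ Haar distributed on the orthogonal group}. \tag{3}$$

**Method class.** Let $\mathcal C_L$ consist of the methods (2) in which every $\Phi_t$ is odd and $L$-Lipschitz. The maps may depend on $d$ and on $S$. The constant $L$ is arbitrary but does not depend on $d$. Examples are momentum methods, entrywise clipping, and RMSProp or AdaGrad with a bounded ratio of learning rate to stabilizer.

Some regularity is necessary. If the entries $(S^2)_{ij}$, $i\le j$, are distinct and nonzero, an unrestricted $\Phi_1$ solves the ICL problem in one step by table lookup.

### 2.1 In-context learning

The infinite-prompt softmax-attention model of Anonymous (2026, Section 2.2) has population loss

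$$f(Q)=\tfrac12\operatorname{tr}\big((SQ-I)S(SQ-I)^\top\big),\qquad \nabla f(Q)=S^2QS-S^2 .$$

Its minimizer is $S^{-1}$ and its Hessian has condition number $\kappa=K^3$. All methods start at $Q_0=0$. Since $\|S^{-1}\|=1$, absolute and relative operator errors agree.

#### 2.1.1 Guarantees

**Theorem 1.** *Fix $K\ge3$ and $0<\varepsilon\le\varepsilon_0$. With high probability over (3), every Adam run satisfies*

$$\|Q_T-S^{-1}\|\le\varepsilon\quad\Longrightarrow\quad T\ge c\,\kappa^{1/4}\log(1/\varepsilon).$$

No bound is imposed on the learning rates or on the intermediate iterates.

For the class $\mathcal C_L$ we obtain the optimal error itself. For $T\ge1$, define

$$\mathcal V_T=\operatorname{span}\{s^{3j},\,s^{3j+2}:0\le j<T\},\qquad E_T(K)=\min_{q\in\mathcal V_T}\ \max_{1\le s\le K}|q(s)-1/s| .$$

**Theorem 2.** *Fix $K\ge3$ and $T\ge1$.*

*(a) For every fixed $L$ and $\varepsilon<E_T(K)$, with high probability every method in $\mathcal C_L$ has $\|Q_T-S^{-1}\|>\varepsilon$.*

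*(b) There is a method in some $\mathcal C_L$, with its maps and $L$ depending only on $K$ and $T$, that has $\|Q_T-S^{-1}\|\le E_T(K)$ with high probability.*

*(c) We have $c\exp(-CT/\kappa^{1/4})\le E_T(K)\le C\exp(-T/\kappa^{1/4})$.*

#### 2.1.2 Comparisons with other optimizers

Theorem 3 of Anonymous (2026) gives, for each $\mu<1$ and $\rho\in[(2+\mu)/3,1)$, a schedule under which Muon satisfies $\|Q_t-S^{-1}\|\le\rho^t\|S^{-1}\|$. This holds from $Q_0=0$ for every $S\succ0$. Theorem 1 therefore separates the two optimizers on all but a vanishing fraction of eigenbases.

A gradient-span method has $I-SQ_T=r(S^3)$ for a polynomial $r$ of degree at most $T$ with $r(0)=1$. Error $\varepsilon$ requires $|r|\le K\varepsilon$ on the spectrum of $S^3$, which fills $[1,\kappa]$. Chebyshev's extremal property then gives the classical row of Table 1.

The faster method in Theorem 2(b) is

$$Q_{t+1}=H_t-(1+b_t)H_0-a_t\,\chi(H_0). \tag{4}$$

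Here $a_t,b_t$ are fixed scalars, and $\chi$ acts entrywise. It is the odd function that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,\infty)$, and is linear in between. Its only purpose is to find the diagonal, since $\chi(S^2)=I$ with high probability.

#### 2.1.3 Intuition

In a random basis, the off-diagonal entries of $\sqrt d\,g(S)$ for different functions $g$ are close to jointly Gaussian. Conditional expectations among Gaussians are linear. An entrywise function of several such matrices is therefore a linear combination of them, plus a remainder uncorrelated with every function of $S$.

The difficulty is that this remainder is multiplied by the same $S$ and returned to the nonlinearity at every later step. We show that it never produces a new function of $S$.

The diagonal behaves differently. Its entries are nearly equal and much larger than the others, so a coordinatewise rule can add multiples of $I$. The method thus has two starting directions, $S^2$ and $I$, and the Hessian multiplies each by $S^3$. This gives $\mathcal V_T$.

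Heuristically, powers $s^m$ with $m\lesssim T$ and exponent density $\alpha$ resolve scales down to $T^{-2\alpha}$. Span methods have $\alpha=1/3$ and need $T\approx K^{3/2}$. Coordinatewise methods have $\alpha=2/3$ and need $T\approx K^{3/4}$.

### 2.2 Matrix factorization

Now let $f(U)=\frac14\|UU^\top-M^\star\|_{\rm F}^2$, where $U\in\mathbb R^{d\times d}$ and $M^\star=S^2$. The condition number of $M^\star$ is $\kappa=K^2$.

Fix a continuous function $e$ on $[1,K]$ with $|e(s)|\le1/s$. Require that $e(s)=s^{-2}$ on $[1,K/2]$, but not on all of $[1,K]$. The common initialization is

$$U_0=S+\delta\,e(S),\qquad\text{for which}\qquad\|U_0U_0^\top-M^\star\|=2\delta+\delta^2 .$$

**Theorem 3.** *Fix $K\ge6$, $0<\varepsilon\le\varepsilon_0$, $L>0$, and any positive sequence $r_d\to0$.*

*(a) With high probability, the following holds for all $\delta>0$. Every Adam run, and every method in $\mathcal C_L$, with $\max_{t\le T}\|U_t-S\|\le r_d$ satisfies*

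$$\|U_TU_T^\top-M^\star\|\le\varepsilon\delta\quad\Longrightarrow\quad T\ge c\sqrt\kappa\log(1/\varepsilon).$$

*(b) Let $\delta\le1/4$ and $\rho=(4+\mu)/5$. Muon with $\eta_t=(1-\rho)\delta\rho^t$ stays within $\delta$ of $S$. It meets the same target for all $T\ge\log(3\sqrt\kappa/\varepsilon)/(1-\rho)$.*

Part (b) follows from Anonymous (2026), and part (a) is new.

Over a fixed horizon, an Adam step changes each entry by $O(|\gamma_t|)$. The locality condition therefore holds for a suitable $r_d$ whenever $\delta\to0$ and $\max_t|\gamma_t|=o(1/d)$. This allows any stabilizer and an arbitrarily large ratio $\gamma_t/\delta$. Locality also holds in the regime of the earlier Proposition 6, where a positive stabilizer and a rate cap are fixed and $\delta$ is small enough. That proposition measures relative objective value, whereas we measure operator error.

## 3 Discussion

In a generic basis and in high dimension, the methods studied here gain only one useful direction over gradient-span methods, namely the identity. On the ICL objective this improves the condition-number exponent from $1/2$ to $1/4$. Spectral orthogonalization improves it to $0$.

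The lower bounds are asymptotic, and we do not estimate how large $d$ must be. They assume full-batch gradients and odd update rules. The exponent $1/4$ is sharp for the Lipschitz class, but we do not know whether Adam itself attains it. For matrix factorization, we do not cover runs that leave the neighborhood of the solution. In particular, a separation from isotropic initialization is not established here.

## A Additional related work

Ma et al. (2026) compare momentum-free Muon with SignGD. Their factorization lower bound assumes nonincreasing learning rates and chooses the instance after the schedule. Das et al. (2024) and Xie et al. (2024) study how Adam depends on the basis. Tao et al. (2026) separate Muon from SGD in worst-case complexity.

Closest in message are Xiao et al. (2024) and Paquette et al. (2026). They analyze SignSGD with fresh samples in high dimension, and the latter find that it loses its preconditioning effect in a Haar basis. We treat full-batch methods with general memory, where no fresh randomness enters after initialization.

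Deriving lower bounds from a Gaussian limit is an idea from approximate message passing (Bayati & Montanari, 2011; Celentano et al., 2020). That theory extends to rotation-invariant and sign-invariant operators (Fan, 2022; Dudeja et al., 2023). Our Hessian acts on $d^2$ coordinates and has neither invariance there. Our first gradient is also a function of the same random matrix.

Appendix B adapts the diagram method of Jones & Pesenti (2024) from vector iterations to matrix iterations. The diagrams are graph matrices (Ahn et al., 2016) and are related to traffics (Male, 2020). The use of Blaschke products in Appendix D is classical in Müntz approximation (Borwein & Erdélyi, 1995).

## B The high-dimensional limit

**Proof route.** This appendix builds a Hilbert space in which both matrix multiplication and odd entrywise maps have explicit limits. Appendix C uses it to confine the spectral part of every iterate to two Krylov sequences. Appendix D bounds the approximation power of those sequences. Appendix E proves the theorems.

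### B.1 Coupling with a Gaussian matrix

Let $W$ be a GOE matrix with off-diagonal entries $g_{ij}/\sqrt d$, where $g_{ij}\sim\mathcal N(0,1)$. Its eigenbasis is Haar distributed. Its spectral law converges to the semicircle law $\sigma$, and its extreme eigenvalues converge to $\pm2$ (Anderson et al., 2010). We realize $S$ by replacing the ordered eigenvalues of $W$ with $s_1,\dots,s_d$.

Both $\sigma$ and $\nu$ have interval supports, so the empirical quantile functions converge uniformly. Hence, in probability,

$$\|W\|\to2,\qquad\|S-\varphi(W)\|\to0 . \tag{5}$$

Here $\varphi=F_\nu^{-1}\circ F_\sigma$ is continuous and maps $[-2,2]$ onto $[1,K]$.

### B.2 Diagrams

A *diagram* is a finite loopless multigraph with a left and a right terminal, up to isomorphism fixing the terminals. Its other vertices are *internal*. Degrees count multiplicity. Define *primes* and *cores* recursively:

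- The path $p_n$ with $n\ge1$ edges between the terminals is a prime.
- Gluing an odd number, at least three, of primes along their terminals gives a core. Repetitions are allowed.
- Attach paths of lengths $a,b\ge0$ to the left and right terminals of a core $\omega$, and make their free ends the terminals. The result $(a,\omega,b)$ is a prime unless $a=b=0$.

Except for $p_1$, a prime has no edge between its terminals, and its internal vertices form a connected graph adjacent to both terminals. So a core determines its primes. The terminals of a core have degree at least three. So $a,\omega,b$ can be recovered from $(a,\omega,b)$ by peeling off terminals of degree one.

Let $\alpha$ have $v$ internal vertices and edge multiplicities $m_{uw}$. For $i\ne j$ put

$$z_\alpha(i,j)=d^{-v/2}\sum_{\iota}\ \prod_{\{u,w\}}\mathrm{He}_{m_{uw}}\big(g_{\iota(u)\iota(w)}\big).$$

The sum is over injective labelings $\iota$ of the vertices by $\{1,\dots,d\}$ that send the terminals to $i,j$. The $\mathrm{He}_m$ are the monic Hermite polynomials. Let $Z_\alpha$ have off-diagonal entries $z_\alpha(i,j)/\sqrt d$ and zero diagonal. Also put $Z_{p_0}=I$.

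Two labelings give orthogonal terms unless they produce the same labeled multigraph. Therefore, for any multigraph with one or two terminals,

$$\text{no isolated internal vertex}\quad\Longrightarrow\quad\mathbb E z_\alpha^2=O(1). \tag{6}$$

Let $N_\alpha=|\mathrm{Aut}(\alpha)|\prod m_{uw}!$, where automorphisms are vertex permutations that fix the terminals. Take independent $\xi_\pi\sim\mathcal N(0,N_\pi)$, one for each prime $\pi$. For a prime or core $\alpha$, let $\zeta_\alpha$ be the Wick product of the $\xi_\pi$ over the primes of $\alpha$.

Let $\alpha^+$ be $\alpha$ extended by one edge on the left. If the left terminal has degree one, let $\alpha^-$ be the result of peeling it off, with $p_1^-=p_0$. Otherwise set $Z_{\alpha^-}=0$.

**Lemma 1.** *The following limits hold in probability, with $\alpha$ ranging over primes and cores.*

*(a) For every polynomial $P$ in finitely many variables, the average of $P((z_\alpha(i,j))_\alpha)$ over $i\ne j$ tends to $\mathbb E P((\zeta_\alpha)_\alpha)$.*

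*(b) $|WZ_\alpha-Z_{\alpha^+}-Z_{\alpha^-}|\to0$, and $|W-Z_{p_1}|\to0$.*

*Proof.* (a) Expand $\mathbb E\prod_r z_{\alpha_r}(1,2)$, and let $V$ be the total number of internal vertices. The factors involving $g_{12}$ are independent of the rest. They have exactly the law of the corresponding factors in $\xi_{p_1}$.

If an internal label is used by only one $\alpha_r$, then an edge at that label occurs in only one factor, and the term has mean zero. Because of the normalization $d^{-V/2}$, only terms using each internal label exactly twice survive in the limit.

In such a term, each edge at an internal label must occur with equal multiplicity in both diagrams that use the label. The matching of vertices therefore pairs the primes other than $p_1$ by isomorphisms, with no pair inside a single $\alpha_r$. Each pair of copies of $\pi$ contributes $N_\pi$. This is Wick's formula for $\mathbb E\prod_r\zeta_{\alpha_r}$ (Janson, 1997, Chapter 3).

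Apply the same count to a product of monomials at $(1,2)$ and at $(3,4)$. Terms giving an internal vertex a label in $\{1,2,3,4\}$ have at most $(V-1)/2$ free labels and are negligible. In the remaining terms, a prime attached to $1,2$ cannot be paired with one attached to $3,4$. The limit therefore factorizes. By exchangeability, the variance of the average tends to zero.

(b) The diagonal of $W$ has operator norm $o(1)$, so we may replace $W$ by $Z_{p_1}$. For $i\ne j$,

$$\sqrt d\,(Z_{p_1}Z_\alpha)_{ij}=d^{-1/2}\sum_{k\ne i,j}g_{ik}\,z_\alpha(k,j).$$

Labelings that avoid $i$ give exactly $z_{\alpha^+}(i,j)$.

Suppose instead that a given internal vertex has label $i$. Apply $g\,\mathrm{He}_m=\mathrm{He}_{m+1}+m\,\mathrm{He}_{m-1}$ to the pair $\{i,k\}$. Each resulting term is a constant times $d^{-1/2}z_{\alpha'}(i,j)$, where $\alpha'$ again has $v$ internal vertices.

By (6), such a term is negligible unless the old left terminal has become isolated. That happens only if it had degree one and its neighbor has label $i$. Summing over $k$ then gives $(1-\frac{v+1}d)z_{\alpha^-}(i,j)$.

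For a diagonal entry $(Z_{p_1}Z_\alpha)_{jj}$, the same expansion gives $d^{-1/2}$ times one-terminal sums. These are negligible by (6) unless $\alpha=p_1$. In that case the entry tends to $1$ in $L^2$, which gives $Z_{p_0}$. ∎

Call a deterministic sequence of realizations, along some subsequence of dimensions, *typical* if (5) and the limits in Lemma 1 hold. By linearity these amount to countably many conditions. Until Appendix E we work along a typical sequence.

### B.3 The limit space

Let $\mathcal H=\mathbb R\mathbf 1\oplus L^2_{\rm odd}(\xi)$, where the unit vector $\mathbf 1$ represents $I$. By the Wiener chaos decomposition (Janson, 1997, Chapters 2–3), the $\zeta_\alpha$ form an orthogonal basis of $L^2_{\rm odd}(\xi)$. The primes span the Gaussian space $\mathcal G$. The cores span the space $\mathcal K$ of odd chaoses of order at least three.

Let $P_n$ be the orthonormal polynomials of $\sigma$, so that $xP_n=P_{n+1}+P_{n-1}$ with $P_{-1}=0$. Since $N_{p_n}=1$ and $N_{(a,\omega,b)}=N_\omega$, the assignments

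$$\mathbf 1\mapsto P_0,\qquad\zeta_{p_n}\mapsto P_n,\qquad\zeta_{(a,\omega,b)}\mapsto P_a(x)P_b(x')\,\zeta_\omega$$

give an isometry

$$\mathcal H\cong L^2(\sigma)\oplus L^2(\sigma\otimes\sigma;\mathcal K). \tag{7}$$

Write $u=(q,F)$ in this form, and call $q$ the *spectral part* of $u$. We also use three other components:

- the *diagonal part* $\int q\,d\sigma$, which is the coefficient of $\mathbf 1$;
- the *Gaussian part* $(q-\int q,\ F-\int F)\in\mathcal G$;
- the *core part* $\int F\in\mathcal K$.

The sum of the last two is a random variable, denoted $u^\circ$. Exchanging the terminals permutes the $\xi_\pi$. This induces an isometry $u\mapsto u^\top$, given by $(q,F)^\top=(q,F(x',x)^\top)$.

For a finite combination $w$ of $\mathbf 1$ and the $\zeta_\alpha$, let $Z_w$ be the corresponding combination of $I$ and the $Z_\alpha$. Lemma 1(a) gives $|Z_w|\to\|w\|$.

For a matrix sequence, write $X\rightsquigarrow u$ if for every $\eta>0$ some finite combination $w$ has $\|u-w\|<\eta$ and $\limsup|X-Z_w|<\eta$. This convergence is linear and preserves inner products.

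**Lemma 2.** *Suppose $X\rightsquigarrow u=(q,F)$ and $X^{(l)}\rightsquigarrow u_l$ for $l\le m$.*

*(a) We have $X^\top\rightsquigarrow u^\top$. For continuous $a,b$, we have $a(W)Xb(W)\rightsquigarrow(abq,\ a(x)b(x')F)$.*

*(b) If $\limsup\|X\|\le\varepsilon$, then $|q|\le\varepsilon$ almost everywhere.*

*(c) We have $d^{-1}\sum_i(X_{ii}-\int q\,d\sigma)^2\to0$.*

*(d) Let $\psi_d,\psi:\mathbb R^m\to\mathbb R$ be odd Borel functions with a common linear growth bound. Suppose that $\psi_d(k_d)\to\psi(k)$ whenever $k_d\to k$, for almost every $k$ under the law of $(u_l^\circ)_l$. Then the zero-diagonal matrix $\Psi$ with entries $d^{-1/2}\psi_d\big((\sqrt d\,X^{(l)}_{ij})_l\big)$ satisfies $\Psi\rightsquigarrow\psi(u_1^\circ,\dots,u_m^\circ)$.*

*Proof.* (a) Transposition is exact on the $Z_\alpha$. Lemma 1(b) and the recurrence for $P_n$ identify left multiplication by $W$ with multiplication by $x$. Transposing handles right multiplication. Boundedness extends these rules to all $u$, and uniform polynomial approximation extends them to continuous $a,b$.

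(b) For continuous $g$, part (a) gives $g(W)\rightsquigarrow(g,0)$. Hence $|\int qg\,d\sigma|=\lim|\langle X,g(W)\rangle|\le\varepsilon\int|g|\,d\sigma$.

(c) This is exact for $X=Z_w$ and follows in general by approximation.

(d) By Lemma 1(a) and the method of moments, the empirical law of finitely many $z_\pi$ converges to the Gaussian law. Lemma 1(a) also shows that each $z_\alpha$ differs from its Wick polynomial in the $z_\pi$ by $o(1)$ in empirical $L^2$.

Consequently the joint empirical law of the rescaled off-diagonal entries of finitely many $Z_w$ converges in the 2-Wasserstein metric. By approximation, the same holds for finitely many $\rightsquigarrow$-convergent sequences.

Apply this to $X^{(1)},\dots,X^{(m)},Z_w$, where $w$ has no $\mathbf 1$ component. The extended continuous mapping theorem and uniform integrability give $|\Psi-Z_w|\to\|\psi(u_1^\circ,\dots,u_m^\circ)-w\|$. The variable $\psi(u_1^\circ,\dots,u_m^\circ)$ is odd and square integrable, so the right side can be made arbitrarily small. ∎

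## C Reduction to two Krylov sequences

### C.1 A common form

For ICL, put $Y_t=Q_t$. For factorization, put $Y_t=(U_t-U_0)/\delta$ and divide the gradients by $\delta$. This rescaling preserves $\mathcal C_L$ and the family of Adam runs. In both cases $Y_0=0$ and

$$H_t=h(W)+\mathcal AY_t+R_t,\qquad|R_t|=o(1+|Y_t|), \tag{8}$$

with the following data.

| problem | $\mathcal AY$ | $h$ | $\vartheta$ |
|---|---|---|---|
| ICL | $\varphi(W)^2\,Y\varphi(W)$ | $-\varphi^2$ | $\varphi^3$ |
| factorization | $Y\varphi(W)^2+\varphi(W)Y^\top\varphi(W)$ | $2\varphi^2e(\varphi)$ | $2\varphi^2$ |

For ICL, (8) follows from (5). For factorization, also use

$$\nabla f(S+\Delta)=\Delta S^2+S\Delta^\top S+\big[(S\Delta^\top+\Delta S)\Delta+\Delta\Delta^\top(S+\Delta)\big].$$

The bracket has $|\cdot|$-norm $O(Kr_d|\Delta|)$ when $\|\Delta\|\le r_d$.

By Lemma 2(a), $\mathcal A$ acts on $\mathcal H$ and multiplies the spectral part by $\vartheta$. Define

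$$V_t=\operatorname{span}\{\vartheta^j,\ \vartheta^jh:0\le j<t\}\subset L^2(\sigma).$$

The functions $\vartheta^j,\vartheta^jh$ with $j\ge0$ are linearly independent. For ICL they are distinct powers of $\varphi$, up to sign. For factorization, suppose $p(\vartheta)h+r(\vartheta)=0$ for polynomials $p,r$. Where $\varphi\le K/2$ we have $h=2$, so $r=-2p$. Then $p(\vartheta)(h-2)=0$, and $h\not\equiv2$ forces $p=0$.

**Lemma 3.** *Fix $T$. Along a typical sequence, take runs satisfying (8). Suppose that they all belong to $\mathcal C_L$, or that they are all Adam runs and $|H_T|$ is bounded. Then, along a subsequence, $Y_T\rightsquigarrow(q,F)$ with $q\in V_T$.*

The rest of this appendix proves Lemma 3.

### C.2 Subspaces closed under entrywise maps

For a closed subspace $\Gamma\subset\mathcal G$, let $\mathcal K_\Gamma\subset\mathcal K$ be the sum of the odd chaoses of order at least three over $\Gamma$. The odd, square-integrable, $\Gamma$-measurable variables are exactly $\Gamma\oplus\mathcal K_\Gamma$.

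Let $V\subset L^2(\sigma)$ be finite dimensional and contain the constants. Let $\Gamma_0$ be its mean-zero part, and set

$$\Gamma_{n+1}=\Gamma_0\oplus\Big\{F\in L^2(\sigma\otimes\sigma;\mathcal K_{\Gamma_n}):\textstyle\int F=0\Big\}.$$

These subspaces of $\mathcal G$ increase and are invariant under $\top$. Let $\Gamma_\infty$ be the closure of their union. Then

$$\mathcal H(V):=V\oplus L^2(\sigma\otimes\sigma;\mathcal K_{\Gamma_\infty})=\mathbb R\mathbf 1\oplus\Gamma_\infty\oplus\mathcal K_{\Gamma_\infty}. \tag{9}$$

The second description shows that $\mathcal H(V)$ contains $\mathbf 1$ and is closed under the maps of Lemma 2(d). The first shows that the spaces $\mathcal H(V_t)$ increase with $t$, and that

$$h\in\mathcal H(V_1),\qquad\mathcal A\,\mathcal H(V_t)\subset\mathcal H(V_{t+1}). \tag{10}$$

We set $\mathcal H(V_0)=\{0\}$.

### C.3 Lipschitz methods

Suppose $H_0,\dots,H_{t-1}$ have limits in $\mathcal H(V_t)$. The maps $\psi_d(k)=\sqrt d\,\Phi_t(k/\sqrt d)$ are odd and $L$-Lipschitz, so a subsequence converges locally uniformly. By Lemma 2(d), the off-diagonal part of $Y_t$ has a limit in $\mathcal H(V_t)$.

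By Lemma 2(c) and the Lipschitz bound, the diagonal of $Y_t$ is within $o(1)$ of a bounded multiple of $I$. Along a further subsequence, $Y_t$ therefore has a limit in $\mathcal H(V_t)$. By (8) and (10), $H_t$ has a limit in $\mathcal H(V_{t+1})$. Induction proves Lemma 3 for $\mathcal C_L$.

### C.4 Adam with arbitrary learning rates

Two difficulties arise. The update is discontinuous when $\epsilon_{\rm A}=0$. Also, a huge step that is later undone could magnify terms that the limit ignores. We handle both by showing that each non-negligible step introduces a new independent Gaussian into the gradient.

Put $\mathcal M_\Gamma=L^2(\sigma)\oplus L^2(\sigma\otimes\sigma;\mathcal K_\Gamma)$. Call a finite-dimensional $\Gamma\subset\mathcal G$ *admissible* if $\Gamma^\top=\Gamma$ and $\Gamma\subset\mathcal M_\Gamma$. In that case $\mathcal M_\Gamma$ contains $h$, $\mathbf 1$ and $\Gamma\oplus\mathcal K_\Gamma$. Both $\mathcal M_\Gamma$ and its orthogonal complement are invariant under $\mathcal A$, under $\top$, and under taking Gaussian parts.

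Let $\lambda_t=\max\{1,|Y_1|,\dots,|Y_t|\}$. Passing to subsequences as needed, we prove two statements by induction on $t\le T$.

**(I)** We have $1/\lambda_t\to\theta$ and $Y_s/\lambda_t\rightsquigarrow y_s\in\mathcal H(V_t)$ for $s\le t$. Hence $H_s/\lambda_t\rightsquigarrow h_s:=\theta h+\mathcal Ay_s$.

**(F)** There are $\tau\le t$ and an admissible $\Gamma$ such that:

- $y_0^\circ,\dots,y_t^\circ$ and $h_0^\circ,\dots,h_{\tau-1}^\circ$ are $\Gamma$-measurable;
- $h_\tau=\dots=h_t$, and the Gaussian part $g$ of $h_\tau$ is not in $\Gamma$.

Both hold at $t=0$ with $\Gamma=\{0\}$, since $h$ is not constant.

Assume they hold at time $t$. Then $h_\tau\in\mathcal M_\Gamma$, so its core part is $\Gamma$-measurable. Therefore

$$h_\tau^\circ=(\Gamma\text{-measurable})+\xi_*, \tag{11}$$

where $\xi_*$, the component of $g$ orthogonal to $\Gamma$, is a nonzero Gaussian independent of $\Gamma$.

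**Step 1: the update direction has a nonzero limit.** For a history $k\in\mathbb R^{t+1}$, let $m(k)$ and $n(k)$ be the weighted mean and the weighted root mean square in (1). Since $\beta_2>0$, $n$ is a norm, so $|m|=O(n)$. Put $\epsilon_d=\sqrt d\,\epsilon_{\rm A}/\lambda_t$, and assume $\epsilon_d\to\bar\epsilon\in[0,\infty]$. Define

$$\psi_\epsilon(k)=\frac{(1+\epsilon)\,m(k)}{n(k)+\epsilon},\qquad\psi_\infty=m .$$

Then $Y_{t+1}-Y_t=c_dD$ for a real number $c_d$, where

$$D_{ij}=d^{-1/2}\psi_{\epsilon_d}\big((\sqrt d\,(H_s)_{ij}/\lambda_t)_{s\le t}\big).$$

The $\psi_\epsilon$ have a common linear growth bound. They converge continuously at every $k\ne0$, and the limiting history is nonzero almost surely by (11). Lemma 2(d) therefore applies to the off-diagonal part of $D$.

For the diagonal, let $k_i=((H_s)_{ii}/\lambda_t)_{s\le t}$. These vectors converge in empirical $L^2$ to a constant $k_*$.

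If $\bar\epsilon<\infty$, then $D_{ii}=O(d^{-1/2})$. If $\bar\epsilon=\infty$, put $\epsilon'=\epsilon_d/\sqrt d$, so that

$$D_{ii}=(1+o(1))\,m(k_i)\,\frac{\epsilon'}{n(k_i)+\epsilon'} .$$

Take a subsequence along which $\epsilon'$ converges in $[0,\infty]$. Then $D_{ii}$ converges to a constant in empirical $L^2$. This follows from $|D_{ii}|\le2|m(k_i)|$ if $k_*=0$, and from that bound together with continuity otherwise.

In all cases, for some real $\theta'$,

$$D\rightsquigarrow u=\theta'\mathbf 1+\psi_{\bar\epsilon}(h_0^\circ,\dots,h_t^\circ)\in\mathcal H(V_{t+1}).$$

Fix the variables in $\Gamma$ and view $u^\circ$ as a function of $\xi_*$. The last gradient has positive weight in $m$. So if $\bar\epsilon=\infty$, this function is affine with positive slope. If $\bar\epsilon<\infty$, it is bounded and has different limits at $\pm\infty$. In particular $u\ne0$.

**Step 2: changing scale.** We have $|c_d||D|\le2\lambda_{t+1}$ and $|D|\to\|u\|>0$. We may therefore assume $\lambda_t/\lambda_{t+1}\to a$ and $c_d/\lambda_{t+1}\to b$. At the new scale all previous limits are multiplied by $a$, and

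$$y_{t+1}=ay_t+bu,\qquad h_{t+1}=ah_t+b\,\mathcal Au .$$

This proves (I) at time $t+1$.

If $a=0$, then $\|y_{t+1}\|=1$, so $b\ne0$. Thus $b=0$ implies $a>0$, and in that case (F) persists with the same $\tau$ and $\Gamma$. It remains to prove (F) when $b\ne0$.

**Step 3: the case $\bar\epsilon=\infty$.** Since $\lambda_t$ is nondecreasing, all earlier steps were also in this case. So all limits obtained so far have the form $(p(\vartheta)h+r(\vartheta),0)$, with polynomials $p,r$ of degree at most $T$. Call $\deg p$ the *order*, with $\deg 0=-\infty$. It is well defined by the linear independence in Section C.1.

We claim that $h_\tau$ has an order $j\ge0$ exceeding the orders of $y_0,\dots,y_t$ and $h_0,\dots,h_{\tau-1}$. This is true at time zero, and it persists when $b=0$. Given the claim, $u$ has order $j$. When $b\ne0$, $y_{t+1}$ then has order $j$ and $h_{t+1}$ has order $j+1$. So the claim holds with $\tau=t+1$.

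For (F), let $\Gamma$ consist of the Gaussian parts of all such vectors with order at most $j$ and $\deg r\le T$. This space is admissible. By linear independence, it does not contain the Gaussian part of $h_{t+1}$.

**Step 4: the case $\bar\epsilon<\infty$.** Set $\Gamma'=\Gamma+\operatorname{span}\{g,g^\top\}$. Then $\Gamma'\subset\mathcal M_\Gamma\subset\mathcal M_{\Gamma'}$, so $\Gamma'$ is admissible. The variables $h_0^\circ,\dots,h_t^\circ$, $u^\circ$ and $y_0^\circ,\dots,y_{t+1}^\circ$ are all $\Gamma'$-measurable.

By Step 1, $u^\circ$ is bounded and nonconstant in $\xi_*$, so it is not affine in $\xi_*$. Its core part is therefore not in $\mathcal K_\Gamma$. Its Gaussian part lies in $\Gamma'\subset\mathcal M_\Gamma$. Hence $u\in\mathcal M_\Gamma+v$ for some nonzero $v\in\mathcal K\ominus\mathcal K_\Gamma$.

It follows that the component of $h_{t+1}$ orthogonal to $\mathcal M_\Gamma$ is $b\,\mathcal Av$. In the representation (7), $\mathcal Av$ equals

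$$\varphi(x)^2\varphi(x')\,v\quad\text{(ICL)},\qquad\varphi(x')^2\,v+\varphi(x)\varphi(x')\,v^\top\quad\text{(factorization)}.$$

Neither function is constant, so $\mathcal Av$ has a nonzero Gaussian part. The Gaussian part of $h_{t+1}$ thus lies outside $\mathcal M_\Gamma$, and in particular outside $\Gamma'$. This proves (F) with $\tau=t+1$ and $\Gamma'$.

**Conclusion.** By (F), $H_T/\lambda_T$ has a nonzero limit. Since $|H_T|$ is bounded, so is $\lambda_T$. Then (I) shows that $Y_T$ has a limit in $\mathcal H(V_T)$. By (9), its spectral part lies in $V_T$. This proves Lemma 3. ∎

## D Approximation by two Krylov sequences (proof of Theorem 2(c))

For $q\in\mathcal V_T$, the exponents of $sq(s)$ lie in $\mathcal E=\{3j+1,\,3j+3:0\le j<T\}$. We use the estimate

$$\sum_{j\in\mathcal E,\ j\ge x}\frac1j=\frac23\log\frac{3T}x+O(1)\qquad(1\le x\le3T). \tag{12}$$

### D.1 Upper bound

Since $s\ge1$, $E_T(K)$ is at most the uniform distance on $[1,K]$ from $1$ to $\operatorname{span}\{s^j:j\in\mathcal E\}$. By Hahn–Banach, this distance equals $G(0)$, where

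$$G(z)=\int(s/\sqrt K)^z\,d\varpi(s)$$

for a signed measure $\varpi$ on $[1,K]$ of total variation one, and $G$ vanishes on $\mathcal E$. With $\ell=\frac12\log K$, we have $|G(z)|\le e^{\ell|\operatorname{Re}z|}$.

Put $y=TK^{-3/4}$ and $\Omega=\mathbb C\setminus\{it:|t|\ge3y\}$. On $\Omega$, the principal root $\sqrt{z^2+9y^2}$ is analytic and has real part at least $|\operatorname{Re}z|$. So $G(z)\exp(-\ell\sqrt{z^2+9y^2})$ is bounded by one there.

The map $z=6yw/(1-w^2)$ takes the unit disk onto $\Omega$. The preimage of $j>0$ is $\exp(-\operatorname{arsinh}(3y/j))$. Jensen's inequality for bounded analytic functions gives

$$\log|G(0)|\le3\ell y-\sum_{j\in\mathcal E}\operatorname{arsinh}\frac{3y}j\le3\ell y-2\int_1^T\operatorname{arsinh}\frac yu\,du .$$

An antiderivative of the integrand is $u\operatorname{arsinh}(y/u)+y\operatorname{arsinh}(u/y)$. The integral is therefore at least $y\log(2T/y)-\log(1+2y)-1$. Since $2y\log(T/y)=3\ell y$, we obtain

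$$E_T(K)\le e^2(1+2y)^24^{-y}\le Ce^{-y}.$$

This is the stated upper bound, because $K^{3/4}=\kappa^{1/4}$.

### D.2 Lower bound

**Lemma 4.** *If $q\in\mathcal V_T$ and $\max_{[0,1]}|q|\le1$, then $|q(z)|\le C\exp(CT|z|^{3/4})$ for all $z\in\mathbb C$.*

*Proof.* Write $sq(s)=\sum_{m\in\mathcal E}c_ms^m$, and fix $m\in\mathcal E$. Let

$$B(w)=\prod_{j\in\mathcal E\setminus\{m\}}\frac{w-j}{w+j},$$

and let $\phi$ be the inverse Laplace transform of $B(w)/(1+w)^4$. Then

$$\frac{|c_mB(m)|}{(1+m)^4}=\Big|\int_0^\infty e^{-t}q(e^{-t})\phi(t)\,dt\Big|\le\int_0^\infty e^{-t}|\phi(t)|\,dt . \tag{13}$$

On $\operatorname{Re}w=0$ we have $|B|=1$, so Laplace inversion gives $|\phi|\le C$.

On $\operatorname{Re}w=3/2$, the $j$-th factor of $B$ has modulus at most $\exp(-3j/(j+|w|)^2)$. For $j\ge|w|$, use $j/(j+|w|)^2\ge1/j-2|w|/j^2$ and (12). This gives $|B(w)|\le C(|w|/T)^2$, which is trivial when $|w|>3T$. Inversion along this line gives $|\phi(t)|\le Ce^{3t/2}T^{-2}$.

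Splitting the integral at $t=\frac43\log T$ bounds (13) by $CT^{-4/3}$.

Next, $\log(1/|B(m)|)=\sum_{j\ne m}\log\frac{j+m}{|j-m|}$. The terms with $j\le2m$ sum to at most $2\sum_{i\le m}\log(3m/i)\le Cm$. Each remaining term is at most $2m/j+C(m/j)^3$. By (12), $1/|B(m)|\le C^m(T/m)^{4m/3}$. Hence

$$|c_m|\le C^m(T/m)^{4(m-1)/3}.$$

Finally, $(u/m)^{m-1}\le e^u$ for $u\ge0$. Taking $u=(2C)^{3/4}T|z|^{3/4}$ gives $|c_mz^{m-1}|\le C2^{1-m}e^{4u/3}$. Sum over $m$. ∎

**Lemma 5.** *Let $0<\eta\le1/3$, $0<\varepsilon\le1$ and $A\ge1$. Let $q$ be a polynomial with $|q(z)|\le A\max_{[0,1]}|q|$ for $|z|\le4\eta$. If $|q(s)-1/s|\le\varepsilon/\eta$ on $[\eta,1]$, then $\varepsilon\ge cA^{-C}$.*

*Proof.* Put $r(z)=1-zq(z)$ and $M=\max_{|z|\le\eta}|r|\ge1$. The maximum principle gives $|q|\le2M/\eta$ on $|z|\le\eta$. Also $|q|\le2/\eta$ on $[\eta,1]$. So $|r|\le9AM$ on $|z|\le4\eta$, while $|r|\le3\varepsilon$ on $[2\eta,3\eta]$.

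Consider the disk $|z|<4\eta$ slit along $[2\eta,3\eta]$. By scaling, the harmonic measure of the slit is at least a universal $\theta\in(0,1)$ on $|z|\le\eta$. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$M\le(3\varepsilon)^\theta(9AM)^{1-\theta}.$$

Since $M\ge1$, this implies $1\le(3\varepsilon)^\theta(9A)^{1-\theta}$. ∎

Let $q$ attain $E_T(K)$, which lies in $(0,1]$. Apply Lemma 5 to $Kq(Ks)\in\mathcal V_T$ with $\eta=1/K$. By Lemma 4 we may take $A=C\exp(CTK^{-3/4})$. This gives $E_T(K)\ge c\exp(-CT/\kappa^{1/4})$ and completes the proof of Theorem 2(c). ∎

## E Proofs of the main theorems

**Reduction to typical sequences.** Fix $T$. Consider the event that some permitted run meets its target at time $T$. This event is semialgebraic in $S$, hence measurable.

Suppose its probability does not tend to zero. Then it is bounded below along a subsequence. Along a further subsequence, the countably many limits in (5) and Lemma 1 hold almost surely. By the reverse Fatou lemma, the event occurs infinitely often with positive probability. So there is a typical sequence with a successful run in every dimension.

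It therefore suffices to rule out such a sequence. Each lower bound involves only finitely many values of $T$.

**Proof of Theorems 1 and 2(a).** Suppose $\|Q_T-S^{-1}\|\le\varepsilon$ along a typical sequence. Then $|H_T|\le K^3\varepsilon$, so Lemma 3 applies to both families of methods. Along a subsequence, the spectral part of the limit of $Q_T-S^{-1}$ is $q(\varphi)-1/\varphi$ for some $q\in\mathcal V_T$.

Lemma 2(b) and continuity give $|q(s)-1/s|\le\varepsilon$ on $[1,K]$. Hence $E_T(K)\le\varepsilon$, which proves Theorem 2(a). Combining this with Theorem 2(c) gives $T\ge c\kappa^{1/4}\log(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$, which proves Theorem 1. ∎

**Proof of Theorem 2(b).** Every diagonal entry of $S^2$ is at least one. Given row $i$ of $O$, row $j$ is uniform on the unit sphere orthogonal to it. Concentration on the sphere and a union bound give $\max_{i\ne j}|(S^2)_{ij}|\le1/2$ with high probability. On this event, $\chi(H_0)=-I$.

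Write an optimal polynomial as

$$q(s)=\sum_{t<T}s^{3(T-1-t)}(a_t+b_ts^2).$$

If $Q_t$ commutes with $S$, then $H_t-H_0=S^3Q_t$. So (4) reads $Q_{t+1}=S^3Q_t+a_tI+b_tS^2$. Horner's rule gives $Q_T=q(S)$. The maps in (4) are odd and Lipschitz, and depend only on $K$ and $T$. ∎

**Proof of Theorem 3.** (a) Take a typical sequence of successful local runs. The rescaled gradient $(U_TU_T^\top-M^\star)U_T/\delta$ is bounded, so Lemma 3 applies.

Put $E=e(S)+Y_T$, so that $U_T=S+\delta E$ and

$$(U_TU_T^\top-M^\star)/\delta=SE^\top+ES+\delta EE^\top .$$

The last term has $|\cdot|$-norm at most $r_d|E|\to0$. Along a subsequence, the left side therefore has a limit with spectral part $2\varphi\cdot(e(\varphi)+q)$, where $q\in V_T$.

Where $\varphi\le K/2$ we have $h=2$, so $q=p(\varphi^2)$ there for a polynomial $p$ of degree less than $T$. Lemma 2(b) gives

$$|1/s+s\,p(s^2)|\le\varepsilon/2\qquad(1\le s\le K/2).$$

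Rescale this interval to $[\eta,1]$, with $\eta=2/K\le1/3$. We obtain an odd polynomial $\tilde q$ of degree less than $2T$ with $|\tilde q(s)-1/s|\le\varepsilon/\eta$ on $[\eta,1]$. Bernstein's inequality on ellipses gives

$$|\tilde q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{2T}\max_{[-1,1]}|\tilde q|\le e^{2T|z|}\max_{[0,1]}|\tilde q| .$$

Lemma 5 with $A=e^{16T/K}$ yields $T\ge cK\log(1/\varepsilon)=c\sqrt\kappa\log(1/\varepsilon)$ for $\varepsilon\le\varepsilon_0$.

(b) Proposition 3 and Lemma 28 of Anonymous (2026) give the following. Suppose $U_0$ is symmetric, commutes with $S$, and has $\|U_0-S\|\le\delta\le s_1/4$. Then Muon with the stated schedule satisfies $\|U_t-S\|\le\delta\rho^t$ for all $t$.

Our initialization meets these conditions because $|e|\le1$. Therefore $\|U_tU_t^\top-M^\star\|\le3K\delta\rho^t$, which gives the stated iteration count. ∎
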